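# Relaxed Iterative Algorithms with Arbitrary Step Size for Equilibrium, Variational Inequality and Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate, in a Hilbert space, the common solution nearest to a given point of a monotone equilibrium problem, a variational inequality and the fixed-point problems of infinitely many nonexpansive mappings, assuming that a common solution exists. Kangtunyakarn's strong convergence theorem for this problem requires an $\alpha$-inverse-strongly monotone operator and a step size $\lambda<2\alpha$. We extend it to every $\lambda>0$ by relaxing the projection steps. When $\lambda\ge2\alpha$, the relaxation $\tau$ must keep $\tau\lambda$ uniformly below $2\alpha$, a bound that cannot be raised, and two further parameters must be small. A second, averaged scheme converges strongly for every monotone Lipschitz operator and every $\lambda\in(0,\infty]$. For $\lambda=\infty$, its projection step becomes a linear minimization over a bounded set. As an application, generalized fictitious play for a monotone Lipschitz operator on a bounded closed convex set has gap $O(1/\log n)$, and this is the best order that is independent of the dimension.

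## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ is its fixed-point set. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C),$$
and *monotone* if this holds with $\alpha=0$. For a bifunction $F:C\times C\to\mathbb R$, the solution sets of the equilibrium problem and of the variational inequality are
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Given nonexpansive mappings $T_1,T_2,\dots$ of $C$ into itself and $u\in C$, we seek $P_{\mathfrak F}u$, where
$$\mathfrak F=\bigcap_{i\ge1}\operatorname{Fix}(T_i)\cap EP(F)\cap VI(C,A).$$

In 2011, following Combettes and Hirstoaga [2] and S. Takahashi and W. Takahashi [3], Kangtunyakarn [1] considered the scheme
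$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nu+\beta_nP_C(I-\lambda A)x_n+\gamma_nS_nP_C(I-\lambda A)u_n.\tag{1.1}$$
Here $J_r$ is the resolvent of $F$ and $S_n$ is the $S$-mapping of $T_1,\dots,T_n$ (see Section 2). By [1, Theorem 3.1], $x_n\to P_{\mathfrak F}u$ if $A$ is $\alpha$-inverse-strongly monotone, $\lambda<2\alpha$, and the parameters satisfy certain control and summability conditions.

Later work on sequences of strongly nonexpansive or strongly quasi-nonexpansive mappings, such as [4, 5], shows how to dispense with summability conditions. It still requires each mapping not to increase the distance to a solution. The relaxed mapping
$$G_\tau=(1-\tau)I+\tau P_C(I-\lambda A)\tag{1.2}$$
has this property for $0<\tau\le2-\lambda/(2\alpha)$, which gives the known range $\lambda<4\alpha$; see [6, 7]. For $\lambda>4\alpha$ the property can fail for every $\tau>0$ (Remark 3.2). Arbitrary $\lambda$ has been treated in continuous time [8, 9], and with a line search for strongly monotone operators [10]. For merely monotone operators, strongly convergent methods typically use extragradient steps [11], vanishing step sizes [12], or resolvents of $A$ [13].

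The limiting case $\lambda=\infty$ is the Frank–Wolfe method, which Hammond [14] studied as generalized fictitious play. She conjectured its convergence for strongly monotone operators on polytopes. For matrix games convergence is Robinson's theorem [15], and Daskalakis and Pan [16] excluded a polynomial rate with exponent independent of the dimension. Special cases and smoothed variants are treated in [17, 18]. In finite dimensions, convergence without a rate can be approached through differential inclusions [19]. We understand that a recent preprint of M. Hough settles Hammond's conjecture in this way, and we claim no priority for that statement.

In this paper we prove two strong convergence theorems. Theorem 3.1 contains [1, Theorem 3.1] and covers every $\lambda>0$, under explicit bounds on the relaxations and on $\gamma_n$ when $\lambda\ge2\alpha$. Theorem 3.3 uses a different, averaged scheme. It allows every $\lambda\in(0,\infty]$ and asks only that $A$ be monotone and Lipschitz. Both schemes still use the resolvent of $F$.

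Our Lyapunov function modifies the sum of the squared distance and Fukushima's gap function [10], a sum used in continuous time in [9]. The vanishing regularization in Theorem 3.3 is classical [12]. The main new ingredients are the discrete descent inequality of Lemma 2.7 and the use of Hilbert's inequality in Lemma 2.8.

## 2. Preliminaries

We impose the usual conditions on $F$. For all $x,y,w\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}F(sw+(1-s)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For weights $t_i\ge0$ with sum $1$ we have
$$\Big\|\sum_it_iv_i-p\Big\|^2=\sum_it_i\|v_i-p\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2.\tag{2.1}$$

**Lemma 2.1** (see [20]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$ for large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

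**Lemma 2.2** (see [2]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $J_rx\in C$ with*
$$F(J_rx,y)+\tfrac1r\langle y-J_rx,J_rx-x\rangle\ge0\qquad(y\in C).$$
*The mapping $J_r$ is firmly nonexpansive, and $\operatorname{Fix}(J_r)=EP(F)$. In particular, $\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2$ for $p\in EP(F)$.*

The next lemma collects the demiclosedness principle, Minty's lemma and its analogue for bifunctions.

**Lemma 2.3** (see [21] and [1, proof of Theorem 3.1, Step 4]). *Let $T$ be nonexpansive, let $A$ be monotone and continuous, and assume (A1)–(A4). Then $\operatorname{Fix}(T)$, $VI(C,A)$ and $EP(F)$ are closed and convex. If $x_n\in C$ and $x_n\rightharpoonup\omega$, the following hold.*

1. *If $x_n-Tx_n\to0$, then $\omega\in\operatorname{Fix}(T)$.*
2. *If $\limsup\langle Ax_n,x_n-y\rangle\le0$ for every $y\in C$, then $\omega\in VI(C,A)$.*
3. *If $\inf r_n>0$ and $x_n-J_{r_n}x_n\to0$, then $\omega\in EP(F)$.*

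**Lemma 2.4** (Hilbert's inequality, see [22]). *For finitely many vectors $p_i,q_i\in H$ indexed by integers,*
$$\Big|\sum_{i\ne k}\frac{\langle p_i,q_k\rangle}{k-i}\Big|\le\pi\Big(\sum\|p_i\|^2\Big)^{1/2}\Big(\sum\|q_i\|^2\Big)^{1/2}.$$

The vector form follows from the scalar one by taking orthonormal coordinates and applying the Cauchy–Schwarz inequality.

**Definition 2.5** (see [1]). For $j\ge1$ let $\alpha_1^j,\alpha_3^j>0$ and $\alpha_2^j\ge0$ have sum $1$. Put $U_{n,n+1}=I$ and
$$U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^kI\qquad(k=n,\dots,1).$$
The *$S$-mapping* is $S_n=U_{n,1}$.

**Lemma 2.6.** *Let the $T_i$ be nonexpansive with a common fixed point $p$. Then $S_n$ is nonexpansive, $S_np=p$, and the following hold.*

1. *If $w_n\in C$ and $\|w_n-p\|^2-\|S_nw_n-p\|^2\to0$ along a subsequence, then along it $S_nw_n-w_n\to0$ and $T_kw_n-w_n\to0$ for each $k$.*
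2. *If $\alpha_1^j+\alpha_2^j\le b$ for all $j$, then $\|S_{n+1}x-S_nx\|\le2b^n\|x-p\|$.*

*Proof.* Each $U_{n,k}$ is nonexpansive and fixes $p$. Put $D_{n,k}=\|w_n-p\|^2-\|U_{n,k}w_n-p\|^2\ge0$. By (2.1),
$$D_{n,k}\ge(1-\alpha_3^k)D_{n,k+1}+\alpha_1^k\alpha_3^k\|T_kU_{n,k+1}w_n-w_n\|^2+\alpha_2^k\alpha_3^k\|U_{n,k+1}w_n-w_n\|^2.$$
By convexity, the last two terms have sum at least $\alpha_3^k\|U_{n,k}w_n-w_n\|^2$. Induction on $k$ gives $D_{n,k}\to0$ along the subsequence. Hence $U_{n,k}w_n-w_n\to0$ and $T_kU_{n,k+1}w_n-w_n\to0$ for every $k$, and (1) follows.

For (2), unwinding the recursion gives $\|S_{n+1}x-S_nx\|\le b^n\|U_{n+1,n+1}x-x\|\le2b^n\|x-p\|$. ∎

**Lemma 2.7.** *Let $A$ be $\alpha$-inverse-strongly monotone, $p\in VI(C,A)$ and $\lambda>0$. Put $t=\lambda/(2\alpha)$ and $e(x)=x-P_C(x-\lambda Ax)$. For $x\in C$ and $\tau\in[0,1]$,*
$$\|G_\tau x-p\|^2\le\|x-p\|^2-\tau(2-t-\tau)\|e(x)\|^2.\tag{2.2}$$
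*If $t\ge1$, then $e$ is $2t$-Lipschitz, and there are real functions $\Phi$ and $\rho\ge\|e\|$ on $C$ such that, with $V=\frac12\|\cdot-p\|^2+\Phi$,*
$$V(x)\ge\tfrac14\|x-p\|^2,\qquad|\Phi(x)|\le6t^2\rho(x)^2,\tag{2.3}$$
$$\Phi(x')\le\Phi(x)+12t^2\rho(x)\|x'-x\|+7t^2\|x'-x\|^2,\tag{2.4}$$
$$V(G_\tau x)\le V(x)-\frac{\tau(1-\tau t)}{2t}\rho(x)^2,\qquad\rho(G_\tau x)\le4\rho(x)\tag{2.5}$$
*for all $x,x'\in C$ and $0<\tau\le1/t$.*

*Proof.* Let $f(y)=\lambda\langle Ap,y-p\rangle$ on $C$ and $f=+\infty$ elsewhere, so that $f\ge0=f(p)$. Its Moreau envelope
$$f_\mu(w)=\min_y\{f(y)+\|y-w\|^2/(2\mu)\}$$
is convex, satisfies $0\le f_\mu\le f$, and has a $(1/\mu)$-Lipschitz gradient. Moreover, $\nabla f_\mu(y+\mu s)=s$ whenever $s\in\partial f(y)$; see [21].

Write $G=G_1$, $a(x)=\lambda(Ax-Ap)$ and $s(x)=e(x)-a(x)$. We omit the argument when it is $x$. For $h=x'-x$ and $k=a(x')-a(x)$,
$$\langle k,h\rangle\ge\frac{\|k\|^2}{2t},\qquad\|k\|\le2t\|h\|.\tag{2.6}$$
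The point $Gx$ minimizes $f+\frac12\|\cdot-(x-a)\|^2$. Hence $s\in\partial f(Gx)$, $s=\nabla f_1(x-a)$ and $\langle s,Gx-p\rangle\ge f(Gx)$. It follows that
$$\langle e,x-p\rangle=\langle a,x-p\rangle+\langle s,Gx-p\rangle+\langle s,e\rangle\ge\frac{\|a\|^2}{2t}+f(Gx)+\langle s,e\rangle.\tag{2.7}$$
The right side is at least $(1-t/2)\|e\|^2$. As $G_\tau x=x-\tau e$, this gives (2.2).

Now let $t\ge1$. By (2.6), $\|h-k\|^2\le\|h\|^2+(1-1/t)\|k\|^2\le(2t-1)^2\|h\|^2$. So $e$ and $s$ are $2t$-Lipschitz, and
$$\rho=(\|e\|^2+\|s\|^2)^{1/2}$$
is $3t$-Lipschitz. This proves the second part of (2.5). Put $\mu=1/(1+8t^2)$ and
$$\Psi(x)=\tfrac12\|a\|^2-f_1(x-a)+f_\mu(x),\qquad\Phi=(1-1/t)\Psi.$$

Since $\|y-x+a\|^2\le\|y-x\|^2/\mu+\|a\|^2/(1-\mu)$ for every $y$,
$$\Psi(x)\ge-\frac{\|a\|^2}{16t^2}\ge-\tfrac14\|x-p\|^2.$$
Also $f_1(x-a)\ge f(Gx)$ and $f_\mu(x)\le f(Gx)+\|e\|^2/(2\mu)$, so $\Psi(x)\le\frac12\|a\|^2+\frac92t^2\|e\|^2$. Together with $\|a\|^2\le2\rho^2$, these bounds give (2.3).

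Convexity of $f_1$ yields
$$\Psi(x')-\Psi(x)\le\langle e,k\rangle+\tfrac12\|k\|^2-\langle s,h\rangle+f_\mu(x')-f_\mu(x).\tag{2.8}$$
We have $f_\mu(x')-f_\mu(x)\le\langle\nabla f_\mu(x),h\rangle+\frac92t^2\|h\|^2$ and
$$\|\nabla f_\mu(x)-s\|=\|\nabla f_\mu(x)-\nabla f_\mu(Gx+\mu s)\|\le9t^2\|e\|+\|s\|.$$
With (2.6), this proves (2.4).

Finally, take $x'=G_\tau x$, so that $h=-\tau e$. By (2.6) and $\tau t\le1$, $\langle e,k\rangle\le-\frac12\|k\|^2$. By convexity, $f_\mu(x')-f_\mu(x)\le\tau f(Gx)$. Thus (2.8) becomes
$$\Psi(x')-\Psi(x)\le\tau\big(\langle s,e\rangle+f(Gx)\big).$$
Combining this with (2.7) and $f\ge0$, we obtain
$$V(x')-V(x)\le-\frac{\tau}{2t}\big(\|a\|^2+2\langle s,e\rangle-\tau t\|e\|^2\big).$$
Since $\|a\|^2+2\langle s,e\rangle=\rho^2$, the first part of (2.5) follows. ∎

**Lemma 2.8.** *Let $a_n,x_n,y_n\in H$ satisfy $x_{n+1}=(nx_n+y_n)/(n+1)$, and put $g_n=\langle a_n,x_n-y_n\rangle$. Let $M_n>0$ be nondecreasing. Suppose that, whenever $2\le n\le j\le k\le2n$ and $\ell=k-j$,*
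$$\|y_k-x_k\|\le M_n,\quad|g_k|\le M_n^2,\quad\|a_k-a_j\|\le\frac{M_n\ell}n,\quad|g_k-g_j|\le\frac{M_n^2\ell}n,\tag{2.9}$$
$$\langle a_j,y_k-y_j\rangle\ge-\frac{M_n^2\ell}{n\log n},\qquad\langle a_k-a_j,x_k-x_j\rangle\ge-\frac{M_n^2\ell^2}{n^2\log n}.\tag{2.10}$$
*Then $g_n\le KM_n^2/\log n$ for all $n\ge2$, where $K$ is an absolute constant.*

*Proof.* All implied constants in this proof are absolute. Fix $n\ge2$ and rescale the vectors so that $M_n=1$. Put $q_i=y_i-x_i$ and, for $n\le i<2n$,
$$p_i=(i+1)(a_{i+1}-a_i),\qquad d_i=(i+1)g_{i+1}-ig_i.$$
Then $\|p_i\|\le2$ and $|d_i|\le3$. We shall bound $E=\sum_{i=n}^{2n-1}d_i=2ng_{2n}-ng_n$.

Let $n\le j<k\le2n$ and $\ell=k-j$. From the definitions and (2.9),
$$\langle a_k-a_j,q_k\rangle=g_j-g_k-\langle a_j,y_k-y_j\rangle+\langle a_j,x_k-x_j\rangle,$$
$$\langle a_j,x_k-x_j\rangle=\sum_{i=j}^{k-1}\frac{\langle a_j,q_i\rangle}{i+1}=-\sum_{i=j}^{k-1}\frac{g_i}{i+1}+O(\ell^2/n^2).$$
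Hence the first inequality in (2.10) gives
$$\sum_{i=j}^{k-1}\frac{\langle p_i,q_k\rangle+d_i}{i+1}\le\frac{\ell}{n\log n}+O(\ell^2/n^2).$$
Multiply this by $k$, and multiply the second inequality in (2.10) by $k^2$. Since $k/(i+1)=1+O(\ell/n)$,
$$\sum_{i=j}^{k-1}\big(\langle p_i,q_k\rangle+d_i\big)\le O\Big(\frac\ell{\log n}+\frac{\ell^2}n\Big),\qquad\sum_{i,i'=j}^{k-1}\langle p_i,q_{i'}\rangle\ge-O\Big(\frac{\ell^2}{\log n}+\frac{\ell^3}n\Big).\tag{2.11}$$

Let $\varphi(m)$ be the sum of $\langle p_i,q_{i+m}\rangle$ over those $i$ for which $i$ and $i+m$ lie in $[n,2n-1]$. Then $|\varphi(m)|\le2n$, and $\varphi(m)=0$ for $|m|\ge n$.

Fix $\ell\le n$ and sum (2.11) over $j=n,\dots,2n-\ell$. For fixed offsets $i-j$ and $i'-j$, each resulting sum differs from the corresponding $\varphi(m)$, or from $E$, by $O(\ell)$ bounded terms. Therefore
$$\sum_{m=1}^{\ell}\varphi(m)+\ell E\le O\Big(\frac{n\ell}{\log n}+\ell^2\Big),\qquad\sum_{|m|<\ell}(\ell-|m|)\varphi(m)\ge-O\Big(\frac{n\ell^2}{\log n}+\ell^3\Big).$$
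Multiply these inequalities by $\ell^{-2}$ and $2\ell^{-3}$, respectively, and sum over $\ell=1,\dots,n$. For $1\le m\le n$, both
$$\sum_{\ell=m}^n\ell^{-2}\qquad\text{and}\qquad\sum_{\ell=m}^n2(\ell-m)\ell^{-3}$$
equal $1/m+O(m^{-2}+n^{-1})$. The coefficient of $\varphi(0)$ is bounded, and $|E|\le3n$. We obtain
$$\sum_{m>0}\frac{\varphi(m)}m+E\log n\le O(n),\qquad\sum_{m\ne0}\frac{\varphi(m)}{|m|}\ge-O(n).\tag{2.12}$$
By Lemma 2.4, $\sum_{m\ne0}\varphi(m)/m\ge-2\pi n$. Adding this to the second inequality in (2.12) gives $\sum_{m>0}\varphi(m)/m\ge-O(n)$. The first inequality then gives $E\le O(n/\log n)$.

Now undo the rescaling. Let $N\ge16$ and $n=\lfloor N/2\rfloor$. Using (2.9) for the one extra step when $N$ is odd, we have
$$Ng_N\le ng_n+K_0M_N^2\frac N{\log N},\qquad\frac n{\log n}\le\frac23\cdot\frac N{\log N},$$
with $K_0$ absolute. Induction on $N$ proves the lemma with $K=\max\{3K_0,\log16\}$. ∎

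## 3. Main Result

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $T_i:C\to C$ be nonexpansive, with $\mathfrak F\ne\emptyset$. Let $\lambda>0$ be arbitrary and put $t=\lambda/(2\alpha)$. With $G_\tau$ as in (1.2) and $S_n$ as in Definition 2.5, let $x_1,u\in C$ and*
$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nu+\beta_nG_{\tau_n}x_n+\gamma_nS_nG_{\sigma_n}u_n,\tag{3.1}$$
*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, $\tau_n\in(0,1]$, $\sigma_n\in[0,1]$ and $\inf r_n>0$. Assume that*

*(i) $\sum\alpha_n=\infty$, $\alpha_n/\gamma_n\to0$ and $\alpha_n/(\beta_n\tau_n)\to0$;*

*(ii) if $\lambda\ge2\alpha$, there is $\delta\in(0,1)$ such that, for all large $n$,*
$$\tau_n\lambda\le2\alpha(1-\delta),\qquad\sigma_n\le\frac1{16t^3},\qquad\gamma_n\le\frac{\delta\tau_n}{10^5t^5}.$$

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $z=P_{\mathfrak F}u$.*

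*Proof.* We use Lemma 2.7 with $p=z$. If $t<1$, let $V=\frac12\|\cdot-z\|^2$. Put
$$y_n=G_{\tau_n}x_n,\qquad w_n=G_{\sigma_n}u_n,\qquad v_n=S_nw_n,\qquad m_n=\min\{\gamma_n,\beta_n\tau_n\},$$
$$D_n=\|w_n-z\|^2-\|v_n-z\|^2\ge0,\qquad W_n=\|e(x_n)\|^2+\|x_n-u_n\|^2+D_n,$$
$$N_n=\beta_n\|u-y_n\|^2+\gamma_n\|u-v_n\|^2.$$
By (2.1),
$$\|x_{n+1}-z\|^2=\alpha_n(\|u-z\|^2-N_n)+\beta_n\|y_n-z\|^2+\gamma_n\|v_n-z\|^2-\beta_n\gamma_n\|v_n-y_n\|^2.\tag{3.2}$$
The proof has three steps.

*Step 1.* We show that there are $c>0$ and $\eta_n\to0$ such that, for large $n$,
$$V(x_{n+1})\le(1-\alpha_n)V(x_n)+\frac{\alpha_n}2\big(\|u-z\|^2-(1-\eta_n)N_n\big)-c\,m_nW_n.\tag{3.3}$$

If $t<1$, then (2.2) and Lemma 2.2 give
$$\|y_n-z\|^2\le\|x_n-z\|^2-\tau_n(1-t)\|e(x_n)\|^2,$$
$$\|v_n-z\|^2\le\|x_n-z\|^2-\|x_n-u_n\|^2-D_n.$$
So (3.3) follows from (3.2), with $\eta_n=0$ and $c=(1-t)/2$.

Let $t\ge1$, and take $n$ so large that (ii) holds and $\alpha_n\le\gamma_n$. Then $\beta_n\ge\frac12$. Write $\rho_n=\rho(x_n)$. Since $\|e(u_n)\|^2\le2\rho_n^2+8t^2\|x_n-u_n\|^2$, (2.2) and Lemma 2.2 give
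$$\|w_n-z\|^2\le\|u_n-z\|^2+\sigma_nt\|e(u_n)\|^2\le\|x_n-z\|^2-\tfrac12\|x_n-u_n\|^2+\tfrac18\rho_n^2.$$
By (2.3),
$$\tfrac12\|v_n-z\|^2\le V(x_n)+7t^2\rho_n^2-\tfrac14\big(\|x_n-u_n\|^2+D_n\big).\tag{3.4}$$

Put $h=x_{n+1}-y_n=\alpha_n(u-y_n)+\gamma_n(v_n-y_n)$. We have $\rho(y_n)\le4\rho_n$, $1-\beta_n\le2\gamma_n$ and $7t^2\le1/(16\gamma_n)$. Hence (2.3), (2.4) and Young's inequality yield
$$\begin{aligned}\Phi(x_{n+1})&\le\beta_n\Phi(y_n)+192t^2\gamma_n\rho_n^2+48t^2\rho_n\|h\|+7t^2\|h\|^2\\&\le\beta_n\Phi(y_n)+9408t^4\gamma_n\rho_n^2+\frac{\|h\|^2}{8\gamma_n}\\&\le\beta_n\Phi(y_n)+9408t^4\gamma_n\rho_n^2+\frac{\alpha_n^2}{2\gamma_n}N_n+\frac{\beta_n\gamma_n}2\|v_n-y_n\|^2.\end{aligned}\tag{3.5}$$
By (2.5) and (ii),
$$\beta_nV(y_n)\le\beta_nV(x_n)-\frac{\delta\tau_n}{4t}\rho_n^2\le\beta_nV(x_n)-25000t^4\gamma_n\rho_n^2.\tag{3.6}$$
Add half of (3.2) to (3.5), and insert (3.4) and (3.6). This gives (3.3) with $\eta_n=\alpha_n/\gamma_n$ and $c=\frac14$.

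*Step 2.* We show that $\limsup\delta_n\le0$, where
$$\delta_n=\tfrac12\big(\|u-z\|^2-(1-\eta_n)N_n\big)-c\,m_nW_n/\alpha_n.$$
Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence, and take all limits along it. Since $\alpha_n/m_n\to0$,
$$W_n\to0,\qquad\limsup N_n\le\|u-z\|^2-2\varepsilon.$$
The mapping $e$ is Lipschitz, so $y_n$, $u_n$ and $w_n$ differ from $x_n$ by null sequences. By Lemma 2.6 the same holds for $v_n$, and $T_kw_n-w_n\to0$ for each $k$. As $\beta_n+\gamma_n\to1$,
$$\limsup\|u-x_n\|^2\le\|u-z\|^2-2\varepsilon.$$
Pass to a further subsequence with $x_n\rightharpoonup\omega$. For $y\in C$, the projection inequality reads
$$\lambda\langle Ax_n,G_1x_n-y\rangle\le\langle e(x_n),G_1x_n-y\rangle,\tag{3.7}$$
so $\limsup\langle Ax_n,x_n-y\rangle\le0$. Lemma 2.3 now gives $\omega\in\mathfrak F$. But $\|u-\omega\|<\|u-z\|$, a contradiction.

*Step 3.* By (3.3), Step 2 and Lemma 2.1, $V(x_n)\to0$. Since $\|u_n-z\|^2\le\|x_n-z\|^2\le4V(x_n)$, both sequences converge to $z$. ∎

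**Remark 3.2.**

(a) For $\lambda<2\alpha$ and $\tau_n=\sigma_n=1$, scheme (3.1) is (1.1). The hypotheses of [1] keep $\beta_n$, $\gamma_n$ and $r_n$ away from $0$, so [1, Theorem 3.1] is a special case.

(b) The choice $\tau_n=\sigma_n=(n+1)^{-1/4}$, $\gamma_n=\frac12(n+1)^{-1/2}$, $\alpha_n=\frac12(n+1)^{-1}$ satisfies (i) and (ii) for all $\lambda$ and $\alpha$ at once.

(c) The constant $2\alpha$ bounding $\tau_n\lambda$ cannot be increased. Take $C=\mathbb R$, $Ax=x/\alpha$, $F=0$, $T_i=I$, $u=0$, $x_1=1$ and $\tau_n=\tau>1/t$. Then $|x_{n+1}|\ge(\beta_n(2t\tau-1)-\gamma_n)|x_n|$. So $|x_n|\to\infty$ whenever $\sup(\alpha_n+\gamma_n)$ is small enough.

(d) Let $\lambda>4\alpha$, and choose $\varepsilon>0$ with $t>2(1+\varepsilon^2)$. In $\mathbb R^2$, take
$$C=\{\xi:\varepsilon\xi_1+\xi_2\ge0\},\qquad A\xi=(0,\xi_2/\alpha),\qquad x=((t-1)/\varepsilon,1).$$
Then $0\in VI(C,A)$ and $\langle e(x),x\rangle=2t-t^2/(1+\varepsilon^2)<0$. Thus $\|G_\tau x\|>\|x\|$ for every $\tau>0$.

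This example also shows that the bound on $\gamma_n$ cannot be omitted. For small $\kappa>0$, the point $x'=x+\kappa e(x)$ lies in $C$ and $\|x'\|<\|x\|$. Let $T_1\xi=P_C(\langle\xi,x\rangle x'/\|x\|^2)$, $T_i=I$ for $i\ge2$, and $F=0$, so that $\mathfrak F=\{0\}$. With $u=x_1=x$, $\sigma_n=0$, $\beta_n=\gamma_n$ and $\tau_n=\alpha_1^1\kappa$, we get $x_n=x$ for all $n$.

We do not claim that the bounds on $\gamma_n$ and $\sigma_n$ in (ii) are optimal.

In the next theorem $A$ need not be inverse-strongly monotone, and no parameter depends on $\lambda$ or on $A$. We use the convention $1/\infty=0$.

**Theorem 3.3.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be monotone and Lipschitz, and let $T_i:C\to C$ be nonexpansive, with $\mathfrak F\ne\emptyset$. Let $S_n$ be as in Definition 2.5, with $\alpha_1^j+\alpha_2^j\le b<1$. Take $x_1,u\in C$, $r>0$ and $R\ge\max\{1,\|x_1-u\|\}$, and put*
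$$\varepsilon_n=(\log(n+2))^{-1/4},\qquad R_n=R+\log\log(n+2),\qquad C_n=\{y\in C:\|y-u\|\le R_n\}.$$
*For an arbitrary $\lambda\in(0,\infty]$, let*
$$\begin{aligned}u_n&=J_rx_n,\qquad a_n=Ax_n+x_n-S_nu_n+\varepsilon_n(x_n-u),\\y_n&\in\operatorname*{argmin}_{y\in C_n}\Big\{\langle a_n,y\rangle+\frac{\|y-x_n\|^2}{2\lambda}\Big\},\qquad x_{n+1}=\frac{nx_n+y_n}{n+1}.\end{aligned}\tag{3.8}$$
*Then, for any choice of the minimizers, $\{x_n\}$ and $\{u_n\}$ converge strongly to $z=P_{\mathfrak F}u$.*

If $C$ is bounded and $R\ge\operatorname{diam}C$, then $C_n=C$ for all $n$.

*Proof.* The minimizers exist by weak compactness, and $x_n\in C_n$ by induction. Put
$$g_n=\max_{y\in C_n}\langle a_n,x_n-y\rangle\ge0.$$
Implied constants below may depend on the data but not on the indices. The proof has four steps, of which the first three show that $g_n=o(\varepsilon_n)$.

*Step 1.* We estimate the increments. Let $L$ be a Lipschitz constant of $A$. The mapping
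$$B_kx=Ax+x-S_kJ_rx+\varepsilon_k(x-u)$$
is $\varepsilon_k$-strongly monotone and $(L+3)$-Lipschitz. Also $a_k=B_kx_k$, and $\{B_kz\}$ is bounded.

Let $2\le n\le j\le k\le2n$ and $\ell=k-j$. We have $R_{2n}=O(R_n)$, and both $R_k-R_j$ and $\varepsilon_j-\varepsilon_k$ are $O(\ell/(n\log n))$. By Lemma 2.6(2),
$$\|B_kx-B_jx\|=O\Big(\frac{R_n\ell}{n\log n}\Big)\qquad(x\in C_{2n}).$$
Writing $a_k-a_j=(B_jx_k-B_jx_j)+(B_kx_k-B_jx_k)$, we obtain
$$\|a_k\|+\|y_k-x_k\|=O(R_n),\qquad\|x_k-x_j\|+\|a_k-a_j\|=O(R_n\ell/n),\tag{3.9}$$
$$\langle a_k-a_j,x_k-x_j\rangle\ge\varepsilon_j\|x_k-x_j\|^2-O\Big(\frac{R_n^2\ell^2}{n^2\log n}\Big).\tag{3.10}$$
Contracting $C_k$ towards $u$ by the factor $R_j/R_k$ shows that
$$\operatorname{dist}(y,C_j)=O\Big(\frac\ell{n\log n}\Big)\qquad(y\in C_k).\tag{3.11}$$

*Step 2.* Let $\lambda=\infty$. Then $g_n=\langle a_n,x_n-y_n\rangle$. By (3.9) and (3.11), $g_k=O(R_n^2)$ and $|g_k-g_j|=O(R_n^2\ell/n)$. Since $y_j$ minimizes $\langle a_j,\cdot\rangle$ on $C_j$,
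$$\langle a_j,y_k-y_j\rangle\ge-\|a_j\|\operatorname{dist}(y_k,C_j).$$
With (3.9)–(3.11), this verifies the hypotheses of Lemma 2.8 for $M_n$ a constant multiple of $R_n$. Hence
$$g_n=O(R_n^2/\log n)=o(\varepsilon_n).$$

*Step 3.* Let $\lambda<\infty$. Put $\tau=1/(n+1)$, $q=y_n-x_n$ and
$$\psi_n(y)=\langle a_n,x_n-y\rangle-\frac{\|x_n-y\|^2}{2\lambda},\qquad h_n=\psi_n(y_n).$$
By strong concavity, $\psi_n(y)\le h_n-\|y-y_n\|^2/(2\lambda)$ on $C_n$. Taking $y=x_n$ gives $\|q\|^2\le2\lambda h_n$.

The function $\psi_{n+1}-\psi_n$ is affine, with gradient $O(R_n/n)$. Therefore
$$\max_{C_n}\psi_{n+1}\le\psi_{n+1}(y_n)+O(R_n^2/n^2).$$
By (3.11), passing from $C_n$ to $C_{n+1}$ raises this maximum by $O(R_n/(n\log n))$. Since $x_{n+1}-y_n=-(1-\tau)q$,
$$\psi_{n+1}(y_n)=(1-\tau)\Big(h_n+\frac{\tau\|q\|^2}{2\lambda}-\langle a_{n+1}-a_n,q\rangle\Big).$$
Apply (3.10) with $j=n$ and $k=n+1$. Once $2\lambda\varepsilon_n\le1$, we get
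$$h_{n+1}\le\Big(1-\frac{2\lambda\varepsilon_n}{n+1}\Big)h_n+O\Big(\frac{R_n^2}{n\log n}\Big).$$
Let $b_n=(\log(n+2))^{-2/3}$. Both $b_n-b_{n+1}$ and the error term are $o(\varepsilon_nb_n/n)$, so induction gives $h_n=O(b_n)$.

Finally, $\langle a_n+q/\lambda,y-y_n\rangle\ge0$ for $y\in C_n$. Hence
$$g_n\le2h_n+2R_n\|q\|/\lambda=O\big(R_n(\log n)^{-1/3}\big)=o(\varepsilon_n).$$

*Step 4.* We prove convergence. Put $D_n=\|u_n-z\|^2-\|S_nu_n-z\|^2\ge0$. By Lemma 2.2,
$$2\langle x_n-S_nu_n,x_n-z\rangle\ge\|x_n-S_nu_n\|^2+\|x_n-u_n\|^2+D_n=:Q_n.$$
Monotonicity gives $\langle Ax_n,x_n-z\rangle\ge0$, and $z\in C_n$ for large $n$. Thus
$$\tfrac12Q_n+\varepsilon_n\langle x_n-u,x_n-z\rangle\le\langle a_n,x_n-z\rangle\le g_n=o(\varepsilon_n).$$
It follows that $\limsup\langle x_n-u,x_n-z\rangle\le0$. So $\{x_n\}$ is bounded, $Q_n\to0$ and $a_n-Ax_n\to0$.

Every $y\in C$ eventually lies in $C_n$, so $\limsup\langle Ax_n,x_n-y\rangle\le0$. By Lemmas 2.6(1) and 2.3, all weak cluster points of $\{x_n\}$ lie in $\mathfrak F$. Hence $\limsup\langle u-z,x_n-z\rangle\le0$, and
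$$\|u_n-z\|^2\le\|x_n-z\|^2=\langle x_n-u,x_n-z\rangle+\langle u-z,x_n-z\rangle\to0.\qquad∎$$

## 4. Application

The estimates behind Theorems 3.1 and 3.3 give sharp results for two classical methods. The first is the relaxed projection method.

**Theorem 4.1.** *Let $\alpha,\lambda>0$ and $\tau\in(0,1]$. The following are equivalent.*

1. *$\tau\lambda<2\alpha$.*
2. *For all $H$, $C$, $x_1\in C$ and all $\alpha$-inverse-strongly monotone $A$ with $VI(C,A)\ne\emptyset$, the sequence*
$$x_{n+1}=(1-\tau)x_n+\tau P_C(x_n-\lambda Ax_n)$$
*converges weakly to a point of $VI(C,A)$.*

*Proof.* Assume (1), and let $p\in VI(C,A)$. We claim that $\lim\|x_n-p\|$ exists and $e(x_n)\to0$. For $t<1$ this follows from (2.2). For $t\ge1$, (2.3) and (2.5) show that $V(x_n)$ converges and $\rho(x_n)\to0$. Then $\Phi(x_n)\to0$, which proves the claim. By (3.7) and Lemma 2.3, every weak cluster point lies in $VI(C,A)$. Opial's lemma [21] gives (2).

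If (1) fails, take $C=\mathbb R$, $Ax=x/\alpha$ and $x_1=1$. Then $x_{n+1}=(1-\tau\lambda/\alpha)^n$ diverges. ∎

The second method is generalized fictitious play. The normalization below can always be reached by rescaling when $C$ is bounded and $A$ is Lipschitz.

**Theorem 4.2.** *Let $C$ lie in the closed unit ball of $H$. Let $A:C\to H$ be monotone and $1$-Lipschitz, with $\|Ax\|\le1$ on $C$. For $x_1\in C$, let*
$$y_n\in\operatorname*{argmin}_{y\in C}\langle Ax_n,y\rangle,\qquad x_{n+1}=\frac{nx_n+y_n}{n+1},\qquad g_n=\max_{y\in C}\langle Ax_n,x_n-y\rangle.$$
*There are absolute constants $K_1,K_2>0$ such that the following hold for every $n\ge2$.*

1. *For all such data and all choices of minimizers, $g_n\le K_1/\log n$.*
2. *For some finite-dimensional data depending on $n$, and some choice of minimizers, $g_n\ge K_2/\log n$.*

*Proof.* The function $x\mapsto\max_{y\in C}\langle Ax,x-y\rangle$ is $3$-Lipschitz with values in $[0,2]$. So (2.9) holds with $a_n=Ax_n$ and $M_n=3$. Both left sides in (2.10) are nonnegative, and Lemma 2.8 gives (1).

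For (2) we use the classical logarithmic factorization of the sign matrix; compare [23]. Let $N=n+1$. For $1\le l<N$, put $c_l=\frac2N\cot\frac{\pi l}{2N}$ if $l$ is odd, and $c_l=0$ otherwise. The discrete sine expansion of the constant $1$ is
$$\sum_lc_l\sin(\pi lm/N)=1\qquad(1\le m<N),$$
and $\Lambda=\sum_lc_l\le\frac4\pi(1+\log N)$.

Regard $\mathbb C^{N-1}$ as a real Hilbert space, and let $Ax=-\mathrm ix$. This is a monotone isometry. Let $C$ be the convex hull of the unit vectors
$$v_k=\big(\sqrt{c_l/\Lambda}\;\mathrm e^{\mathrm i\pi lk/N}\big)_l\qquad(1\le k\le N).$$
Then $\langle Av_j,v_k\rangle=\operatorname{sign}(j-k)/\Lambda$. Start from $x_1=v_1$. If $x_k=(v_1+\dots+v_k)/k$ and $k\le n$, then $\langle Ax_k,\cdot\rangle$ attains its minimum $-1/\Lambda$ on $C$ at $v_{k+1}$. So we may take $y_k=v_{k+1}$. Since $\langle Ax_n,x_n\rangle=0$, we get $g_n=1/\Lambda$. ∎

If $A$ in Theorem 4.2 is also $m$-strongly monotone, then the solution $x^*$ satisfies $m\|x_n-x^*\|^2\le g_n\le K_1/\log n$. Thus, for Lipschitz operators, the convergence conjectured by Hammond holds in norm on every bounded closed convex subset of a Hilbert space, with a rate independent of the dimension.
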